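\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\def\uvs{\bm{s}}
\def\uvt{\bm{t}}
\def\uvx{\bm{x}}
\def\uvy{\bm{y}}
\def\uvtheta{\bm{\theta}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Nbar{\overline{\mathrm{N}}}
\def\given{\,|\,}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\di}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[Limit theorems with outer probability measures]{Necessary and sufficient conditions for limit theorems with outer probability measures}
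\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asymptotic inference with outer probability measures rests on a law of large numbers and a central limit theorem for possibility functions. Houssineau, Chada and Delande proved the former under a smoothness assumption, and the latter for twice differentiable, strictly log-concave functions on the real line. In this article, these hypotheses are replaced by necessary and sufficient conditions, in every finite dimension. For a Borel possibility function vanishing at infinity and any expanding affine normalisation, we show that the normalised sums converge exactly when a rescaled convex envelope converges and the possibility function is non-singular and non-lattice, in a sense that we define. We identify all the limits that vanish at infinity, and describe the domains of attraction of the normal and power-exponential limits through level sets. Convergence to a non-degenerate normal limit is always uniform. As an application, we obtain a uniform Bernstein--von Mises theorem and the asymptotics of the associated estimator and test, without log-concavity.
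\end{abstract}

\maketitle

\section{Formulation}

A limit theorem identifies the features of a model that survive when many independent contributions are added. For identically distributed random variables the picture is complete. The limits are the stable laws, their domains of attraction are known, and local limit theorems say when densities converge as well as distribution functions \cite{GK54,Pro52}.

Houssineau, Chada and Delande \cite{HCD19} studied limit theorems for outer probability measures (o.p.m.s) of the form $\bar P(B)=\sup_{x\in B}f(x)$, where $f$ is a \emph{possibility function}, that is, a non-negative function with supremum $1$. Such a function describes an \emph{uncertain variable}. Independence corresponds to products of possibility functions and marginalisation to suprema. Thus, if $\uvx_1,\uvx_2,\dots$ are independently described by a possibility function $f$ on $\R^d$, then $\uvx_1+\dots+\uvx_n$ is described by $e^{-c_n}$, where
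\begin{equation}
\label{eq:cn}
c_n(x)=\inf\Big\{\sum_{i=1}^n c(x_i) : x_1+\dots+x_n=x\Big\},\qquad c=-\log f .
\end{equation}
We call $c$ the \emph{cost}, and we call $f$ \emph{tight} if it vanishes at infinity. The asymptotic theory in \cite{HCD19} is built on two theorems.
\begin{enumerate}[label=\arabic*)]
\item A law of large numbers (LLN). If $f$ is continuous, tight and of class $C^2$ near each of its modes, then the possibility function of $\uvs_n=n^{-1}\sum_{i=1}^n\uvx_i$ converges point-wise to the indicator of $\Conv(\argmax f)$.
\item A central limit theorem (CLT). If $d=1$ and $f$ is strictly log-concave and twice differentiable with mode $\mu$, then the possibility function of $n^{-1/2}\sum_{i=1}^n(\uvx_i-\mu)$ converges point-wise to $\exp(f''(\mu)t^2/2)$.
\end{enumerate}
The hypotheses of the CLT exclude the Student possibility function introduced in the same article. They are also not preserved by non-linear changes of variable, which matters because the CLT is applied there to the score of a statistical model. Our objective is to determine exactly when such theorems hold.

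\subsection{Proposed approach}

Repeated infimal convolution makes a function nearly convex, so one expects $c_n$ to behave like a rescaled convex envelope of $c$. This is correct if the argument of $c_n$ may be moved by a bounded amount. Point-wise convergence allows no such freedom, because the constraint in \eqref{eq:cn} must be met exactly. In this respect the theorems of \cite{HCD19} are local limit theorems.

Two things can prevent the constraint from being met cheaply. The sums of low cost may form a null set, or they may concentrate near a family of equally spaced hyperplanes. The main step of our approach is to show that there is no third obstruction. We encode the cost of a bounded correction in a subadditive function, and combine a separation argument with simultaneous Diophantine approximation to bound this function from below (Lemma~\ref{lem:dual}). The rest of the problem then concerns convex functions only.

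\subsection{Limit theorems and convexification in optimisation}

Limit theorems for infimal convolutions predate \cite{HCD19}. Quadrat \cite{Qua90} and Akian, Quadrat and Viot \cite{AQV98} established an LLN and a CLT for ``decision variables''; see also \cite{DMD99}. The use of the Legendre--Fenchel transform as a characteristic function, and the limits $|t|^p$ for convex costs, come from this work. LLNs for fuzzy numbers are studied in \cite{Ful92,Mar00}. Versions of the results of \cite{HCD19} also appear in \cite{HHCD25}. The possibilistic Bernstein--von Mises (BvM) theorem of \cite{MW25} concerns a different object, the contour of an inferential model based on random data.

Convexification up to a bounded error is the content of the Shapley--Folkman lemma \cite{Sta69,AE76}, and variational limits of sums of non-convex terms are studied in \cite{BG02}. The closest recent work on exact constraints is that of Dey and Xu \cite{DX26}. They show that the non-convexity of Minkowski sums vanishes under a sufficient condition of local smoothness, for summands that need not be identical. The periodic correction in our LLN is similar to the one in Gomory's asymptotic theorem for integer programs \cite{Gom65}. Our proof that limits are stable adapts the group-theoretic method of Sharpe \cite{Sha69}. To our knowledge, the necessary and sufficient conditions below, and the resulting classification of point-wise limits, are new.

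\subsection{Structure and contributions}

\begin{enumerate}[label=\arabic*), wide, nosep]
\item Section~\ref{sec:notions} defines non-singular and non-lattice possibility functions. Together, these two properties are shown to be equivalent to the possibility of making bounded corrections at negligible cost.
\item Section~\ref{sec:limits} contains the limit theorems. The main one, Theorem~\ref{thm:main}, characterises convergence under any expanding affine normalisation. Theorem~\ref{thm:LLN} decides the LLN at every individual point, and Theorem~\ref{thm:CLT} decides the CLT assuming only measurability. Theorems~\ref{thm:stable} and~\ref{thm:domain} give the limits and domains of attraction.
\item Section~\ref{sec:stat} applies the CLT to posterior possibility functions.
\end{enumerate}
The proofs are in the appendices.

\subsection{Notations}

Recurring notations are listed in Table~\ref{tbl}. Convergence of compact sets refers to the Hausdorff distance, and ``a.e.'' refers to Lebesgue measure. A convex body is a compact convex set with non-empty interior. A closed function is a lower semicontinuous one. If $f$ is Borel, then the sets $\{c_n<\epsilon\}$ are analytic, so $c_n$ is Lebesgue measurable.

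\begin{table}[ht]
\caption{Notations}
\label{tbl}
\renewcommand\arraystretch{1.2}
\begin{tabular}{r|l}
Notation & Description\\ \hline
$B(z,r)$ & Closed Euclidean ball\\
$\di{s}$ & Distance from $s\in\R$ to $\Z$\\
$\Nbar(t;\mu,\Sigma)$ & $\exp\big(-\tfrac12(t-\mu)\cdot\Sigma^{-1}(t-\mu)\big)$\\
$\dom\psi$, $\psi^*$ & The set $\{\psi<\infty\}$ and the Legendre--Fenchel transform\\
$h_K$, $\|t\|_K$ & Support function of $K$ and gauge $\inf\{s>0:t\in sK\}$\\
$C_u$ & Closed convex hull of $\{c\le u\}$\\
$s^E$ & The matrix $\exp(E\log s)$
\end{tabular}
\end{table}

\section{Convex and arithmetic properties of possibility functions}
\label{sec:notions}

\paragraph{Convex envelope.}
Let $f$ be tight and let $X=\{c\le1\}$, which is a bounded set. We define
\begin{equation}
\label{eq:phi}
\Lambda(\eta)=\sup_{x\in X}\{\eta\cdot x-c(x)\},\qquad \varphi=\Lambda^* .
\end{equation}
Equivalently, $\varphi$ is the largest closed convex function lying below $c$ on $X$. It has minimum $0$ and bounded domain. The restriction to $X$ is needed for heavy tails: for the Student possibility function, the convex envelope of $c$ over the whole line is identically zero.

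\paragraph{Singular and lattice possibility functions.}
The following notions capture what the convex envelope misses.

\begin{defn}
A Borel possibility function $f$ on $\R^d$ is
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{non-singular} if for every $\epsilon>0$ there is $m$ such that $\{c_m<\epsilon\}$ has positive measure;
\item \emph{lattice} if there are $\xi\in\R^d\setminus\{0\}$, $a\in\R$ and $\kappa>0$ such that $c(x)\ge\kappa\di{\xi\cdot x+a}$ for all $x$, and \emph{non-lattice} otherwise.
\end{enumerate}
\end{defn}

The first notion is modelled on Prokhorov's condition for convergence in total variation \cite{Pro52}. It holds with $m=1$ if $f$ is continuous at one mode. The second differs from its probabilistic namesake, since a lattice possibility function can be continuous and positive everywhere. It forces $c(k+h)\ge\kappa|\xi\cdot h|$ for small $h$ at every mode $k$. Hence $f$ is non-singular and non-lattice as soon as it is differentiable at one mode.

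\begin{prop}
\label{prop:spread}
A tight Borel possibility function is non-singular and non-lattice if and only if, for all $\epsilon,R>0$, there is $m$ such that $\{c_m<\epsilon\}$ contains a ball of radius $R$.
\end{prop}

\begin{example}
\label{ex:obstructions}
Neither property implies the other. The function $e^{-x^2/2}\bm{1}_{\mathbb{Q}}(x)$ is non-lattice and singular, and each $e^{-c_n}$ vanishes a.e. The function with cost $\dist(x,\{0,1\})$ is non-singular and lattice. It gives $f_{\uvs_n}(y)=e^{-\di{ny}}$ on $[0,1]$, so the LLN fails.
\end{example}

\section{Limit theorems for uncertain variables}
\label{sec:limits}

\subsection{LLN and CLT}

Example~\ref{ex:obstructions} shows that the smoothness assumption in the LLN of \cite{HCD19} cannot simply be dropped. The next theorem gives the exact condition that replaces it, including at boundary points of the convex hull.

\begin{thm}
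\label{thm:LLN}
Let $f$ be a continuous and tight possibility function on $\R^d$, and let $y\in\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If $y\notin\Conv(\argmax f)$, then $f_{\uvs_n}(y)\to0$. If $y$ is a convex combination, with positive weights, of modes $k_0,\dots,k_r$, then
$$
f_{\uvs_n}(y)=\exp\big(-D(n(y-k_0))\big)+o(1),
$$
where $D\ge0$ is a continuous subadditive function, depending only on $f$ and on these modes, for which each $k_i-k_j$ is a period.
\item It holds that $f_{\uvs_n}(y)\to1$ if and only if there are no $\eta,\xi\in\R^d$, $a\in\R\setminus\Z$ and $\kappa>0$ such that
\begin{equation}
\label{eq:obstruction}
c(x)\ge\eta\cdot(x-y)+\kappa\di{\xi\cdot(x-y)+a}\qquad\text{for all }x\in X.
\end{equation}
\item In particular, $f_{\uvs_n}\to\bm1_{\Conv(\argmax f)}$ point-wise if $f$ is differentiable at all but at most one of the extreme points of $\Conv(\argmax f)$.
\end{enumerate}
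\end{thm}

By Example~\ref{ex:obstructions}, two exceptional points cannot be allowed in (iii).

We now turn to general normalisations. Let $b_n\in\R^d$, and let $A_n$ be invertible matrices that are \emph{expanding}, in the sense that $\|A_n^{-1}\|\to0$. This is the usual requirement that a single summand be negligible. Define
\begin{equation}
\label{eq:tn}
\uvt_n=A_n^{-1}\Big(\sum_{i=1}^n\uvx_i-b_n\Big),\qquad
\varphi_n(t)=n\,\varphi\Big(\frac{A_nt+b_n}{n}\Big).
\end{equation}

\begin{thm}
\label{thm:main}
Let $f$ be a tight Borel possibility function on $\R^d$, let $A_n$ be expanding, and let $g:\R^d\to[0,1]$ be measurable with essential supremum $1$. Then $f_{\uvt_n}\to g$ a.e.\ if and only if
\begin{enumerate}[label=(\roman*),nosep]
\item $f$ is non-singular and non-lattice, and
\item $e^{-\varphi_n}\to g$ a.e.
\end{enumerate}
In this case $g=e^{-\psi}$ a.e.\ for a unique closed convex function $\psi$, and $f_{\uvt_n}\to e^{-\psi}$ uniformly on every compact set that does not meet the boundary of $\dom\psi$. If $e^{-\psi}$ is positive and tight, the convergence is uniform on $\R^d$.
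\end{thm}

The theorem assumes no continuity or concavity, and $f$ may have any number of modes, or none. Condition (ii) can be checked on the conjugates
\begin{equation}
\label{eq:conj}
\varphi_n^*(\eta)=n\Lambda(A_n^{-\mathsf T}\eta)-\eta\cdot A_n^{-1}b_n ,
\end{equation}
using the facts recalled in Appendix~\ref{app:convex}. For the normal limit, it becomes a condition on the shape of the level sets of $f$.

\begin{thm}
\label{thm:CLT}
Let $f$ be any Borel possibility function on $\R^d$, let $\mu\in\R^d$, let $\Sigma$ be positive definite, and let $\uvt_n=n^{-1/2}\sum_{i=1}^n(\uvx_i-\mu)$. The following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $f_{\uvt_n}\to\Nbar(0,\Sigma)$ a.e.;
\item $f_{\uvt_n}\to\Nbar(0,\Sigma)$ uniformly on $\R^d$;
\item $f$ is tight and non-singular, and
$$
u^{-1/2}(C_u-\mu)\longrightarrow\{t: t\cdot\Sigma^{-1}t\le2\}\qquad\text{as }u\downarrow0 .
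$$
\end{enumerate}
\end{thm}

Condition (c) holds if $f$ is tight and upper semicontinuous, has a single mode $\mu$, and satisfies $c(\mu+h)=\frac12h\cdot\Sigma^{-1}h+o(|h|^2)$. This covers the CLT of \cite{HCD19} when $f''(\mu)\ne0$, as well as the Student possibility function. The case $f''(\mu)=0$ follows from Theorem~\ref{thm:main}, because then $0\le\varphi_n(t)\le nc(\mu+t/\sqrt n)\to0$.

In \cite{HCD19}, the variance of an uncertain variable is defined through the second derivative at the mode. The next two examples show that, in general, the limit is governed by the convex envelope instead.

\begin{example}
Let $F$ be the union of the middle-thirds Cantor set $F_0$ and of $\{\pm1/k:k\ge1\}$, and let $f(x)=e^{-x^2/2}\bm1_F(x)$. Since $3^{-k}F_0\subseteq F_0$ and $F_0+F_0=[0,2]$, we have $c_2\le9^{-k}$ on $[0,2\cdot3^{-k}]$, so $f$ is non-singular. The points $\pm1/k$ ensure that $u^{-1/2}C_u\to[-\sqrt2,\sqrt2]$. Hence $f_{\uvt_n}\to\Nbar(0,1)$ uniformly, although $f$ vanishes a.e.
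\end{example}

\begin{example}
Let $c(x,y)=(y-x^2)^2+x^4$ on $\R^2$, with $A_n=\sqrt n\,I$ and $b_n=0$. The Hessian at the mode suggests the limit $\exp(-t_2^2)$. The true limit is $e^{-q(t_2)}$, where $q(y)=\min_xc(x,y)$ equals $y^2$ for $y\le0$ and $y^2/2$ for $y\ge0$. Indeed, $\varphi_n(t)\ge q(t_2)$ because $q$ is convex. For $t_2\le0$ we have $nc(t/\sqrt n)\to q(t_2)$. For $t_2>0$ and $y=t_2/\sqrt n$, the point $t/\sqrt n$ eventually lies between the two points $(\pm\sqrt{y/2},y)$, whose cost is $q(y)$. So $\varphi_n(t)\to q(t_2)$, and Theorem~\ref{thm:main} applies.
\end{example}

\subsection{Stable limits and domains of attraction}

We next determine all the tight limits in Theorem~\ref{thm:main}.

\begin{thm}
\label{thm:stable}
Let $\psi$ be a closed convex function with minimum $0$ and bounded level sets, whose domain has non-empty interior. Then $e^{-\psi}$ is the limit in Theorem~\ref{thm:main} for some $f$, $A_n$ and $b_n$ if and only if there are a minimiser $t_0$ of $\psi$ and a real matrix $E$ such that
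\begin{equation}
\label{eq:stable}
\psi(t_0+s^Et)=s\,\psi(t_0+t),\qquad s>0,\ t\in\R^d.
\end{equation}
Among these limits, those obtained with $A_n=a_nI$, $a_n\to\infty$, are exactly the translates of $\bm1_K$ and of $\exp(-\|t\|_K^p)$, where $1\le p<\infty$ and $K$ is a convex body containing $0$.
\end{thm}

The limits in the LLN correspond to $E=0$, and the normal limits satisfy \eqref{eq:stable} with $E=I/2$. Theorem~\ref{thm:main} characterises attraction to each of these limits. For $1<p<\infty$ the criterion takes the following explicit form.

\begin{thm}
\label{thm:domain}
Let $f$ be a tight Borel possibility function, let $1<p<\infty$, and let $K$ be a convex body containing $0$. There exist $A_n=a_nI$, with $a_n\to\infty$, and $b_n$ such that $f_{\uvt_n}(t)\to\exp(-\|t\|_K^p)$ a.e.\ if and only if $f$ is non-singular and
\begin{equation}
\label{eq:domain}
\frac{C_u-\mu}{r(u)}\longrightarrow K\qquad\text{as }u\downarrow0
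\end{equation}
for some $\mu\in\R^d$ and some function $r>0$ that is regularly varying at $0$ with index $1/p$. One can then take $a_n=n\,r(1/n)$ and $b_n=n\mu$.
\end{thm}

\section{Asymptotic analysis without log-concavity}
\label{sec:stat}

Let $\theta_0$ be an interior point of $\Theta\subseteq\R^d$. Let the observations $\uvy_1,\uvy_2,\dots$ take values in an arbitrary set and be independently described by $f_{\uvy}$, with induced o.p.m.\ $\bar{\mathbb P}$. Given a log-likelihood $\ell_n(\theta)=\sum_{i=1}^n\ell(\theta;y_i)$ and a prior possibility function $f_{\uvtheta}$, the posterior $f_{\uvtheta}(\cdot\given y_{1:n})$ is $e^{\ell_n}f_{\uvtheta}$ divided by its supremum.

Write $\mathcal D_{n,M}=\{y_{1:n}:\prod_if_{\uvy}(y_i)\ge e^{-M}\}$. Following \cite{HCD19}, statistics $R_n$ tend to $0$ \emph{in credibility} if $\bar{\mathbb P}(|R_n|>\delta)\to0$ for every $\delta>0$. Equivalently, $R_n\to0$ uniformly on $\mathcal D_{n,M}$ for every $M$. We assume the following.
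\begin{enumerate}[label=A.\arabic*,nosep]
\item\label{A1} For all $\delta,M>0$, $\sup_{|\theta-\theta_0|\ge\delta}\{\ell_n(\theta)-\ell_n(\theta_0)\}\to-\infty$ uniformly on $\mathcal D_{n,M}$.
\item\label{A2} The prior is continuous and positive at $\theta_0$.
\item\label{A3} For each $M$, the functions $\ell(\cdot\,;y)$ with $f_{\uvy}(y)\ge e^{-M}$ are $C^2$, with uniformly bounded Hessians, on a common ball around $\theta_0$. Moreover, $-\partial_\theta^2\ell(\theta;y)$ tends to a positive definite matrix $\mathcal I$ as $\theta\to\theta_0$ and $f_{\uvy}(y)\to1$.
\item\label{A4} The possibility function of the score $\partial_\theta\ell(\theta_0;\uvy)$ is Borel and satisfies condition (c) of Theorem~\ref{thm:CLT} with $\mu=0$ and $\Sigma=V$.
\end{enumerate}
Assumption~\ref{A1} is a uniform form of the consistency assumed in \cite{HCD19}. No log-concavity and no differentiability in $y$ is required.

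\begin{thm}[Bernstein--von Mises]
\label{thm:BvM}
Assume \ref{A1}--\ref{A4} and let $\Delta_n=n^{-1/2}\mathcal I^{-1}\partial_\theta\ell_n(\theta_0)$.
\begin{enumerate}[label=(\roman*)]
\item In credibility,
$$
\sup_{\theta\in\Theta}\big|f_{\uvtheta}(\theta\given\uvy_{1:n})-\Nbar\big(\theta;\theta_0+\Delta_n/\sqrt n,(n\mathcal I)^{-1}\big)\big|\to0 .
$$
\item The possibility function of $\Delta_n$ tends uniformly to $\Nbar(0,\mathcal I^{-1}V\mathcal I^{-1})$. Any maximum a posteriori (MAP) estimator $\uvtheta_n^*$ satisfies $\sqrt n(\uvtheta^*_n-\theta_0)-\Delta_n\to0$ in credibility.
\item For $x>0$, $\bar{\mathbb P}\big(-2\log f_{\uvtheta}(\theta_0\given\uvy_{1:n})\ge x\big)\to e^{-x/\beta}$, where $\beta$ is twice the largest eigenvalue of $\mathcal I^{-1}V$.
\end{enumerate}
\end{thm}

\begin{remark}
The normal location model with unit variance and $\theta_0=0$ explains two differences from the statements in \cite{HCD19}. First, the constant given there for the test is $V/\mathcal I$. With a flat prior, the statistic is $n\bar{\uvy}_n^2$, which is described by $e^{-x/2}$, while $V=\mathcal I=1$. The factor $2$ is therefore needed.

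Second, continuity of the prior does not imply point-wise convergence for the MAP itself. Take $f_{\uvtheta}=e^{-|W|}$, with $W$ a typical two-sided Brownian path. By the law of the iterated logarithm and Fubini's theorem, the lower right derivative of $|W|$ is $-\infty$ at a.e.\ $\theta$. Such a point never maximises the posterior, so the possibility function of the MAP vanishes a.e.\ for every $n$.
\end{remark}

\section{Conclusion}

The point-wise behaviour of sums of uncertain variables under expanding normalisations is determined by the convex envelope of the cost, together with the non-singularity and non-lattice conditions. Log-concavity is a property of the limit and need not be assumed of the summands. Smoothness is one way, among others, to meet the two conditions.

We have not treated non-expanding normalisations, and we have not classified the limits that fail to be tight. Except in the LLN, we have left open the behaviour on the boundary of $\dom\psi$. The infinite-dimensional setting proposed in \cite{HCD19} would need other arguments, since ours use Carath\'eodory's theorem and Lebesgue measure.

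\appendix

\section{Additional results and proofs for Section~\ref{sec:notions}}

We repeatedly use the inequality $c_{m+n}(x+x')\le c_m(x)+c_n(x')$, the subadditivity of $\di{\cdot}$, and three standard facts.
\begin{itemize}
\item If $S\subseteq\R^d$ has positive measure, then $S+S$ contains a ball (Steinhaus).
\item A subadditive function $D:\R^d\to[0,\infty]$ with $D(w)\to D(0)=0$ as $w\to0$ is finite and continuous.
\item If $G$ is a closed subgroup of $\R^d$ and $w_0\notin G$, then there is $\xi$ with $\xi\cdot G\subseteq\Z$ and $\xi\cdot w_0\notin\Z$. For such a $\xi$,
\begin{equation}
\label{eq:character}
\di{\xi\cdot w}\le|\xi|\dist(w,G),\qquad w\in\R^d.
\end{equation}
\end{itemize}

\begin{lem}
\label{lem:dual}
Let $D:\R^d\to[0,\infty)$ be continuous and subadditive with $D(0)=0$, and let $G=\{w:D(w)=D(-w)=0\}$. Then $G$ is a closed subgroup and $D$ is $G$-periodic. For every bounded set $Q$, there are $\kappa>0$ and $\eta\in G^\perp$ such that
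$$
D(w)\ge\eta\cdot w+\kappa\dist(w,G),\qquad w\in Q .
$$
\end{lem}

\begin{proof}
The first assertion follows from continuity and subadditivity. Let $\pi$ be the orthogonal projection onto $G^\perp$, and choose $R$ with $Q\subseteq B(0,R)$. Both sides of the inequality are $G$-periodic and vanish on $G$. Subtracting from $w$ a nearest point of $G$, we see that it suffices to prove the inequality on
$$
W=\{w:0<|w|=\dist(w,G)\le R\},
$$
which we may assume to be non-empty. Let $Z$ be the closed convex hull of
$$
\{(\pi w/|w|,\,s): w\in W,\ s\ge D(w)/|w|\}\subseteq G^\perp\times\R .
$$
If $0\notin Z$, strict separation gives $\eta'\in G^\perp$, $\alpha\ge0$ and $\kappa'>0$ with $\eta'\cdot w+\alpha D(w)\ge\kappa'|w|$ on $W$. As $D\ge0$, we may replace $\alpha$ by $\alpha+1$ and divide by it, which proves the inequality. It remains to exclude $0\in Z$.

\emph{Step 1: points of zero cost outside $G$.}
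Suppose that $0\in Z$. By Carath\'eodory's theorem, there are convex weights $\lambda_j^k$ and points $w_j^k\in W$, $1\le j\le d+2$, such that
$$
\sum_j\lambda_j^k\frac{\pi w_j^k}{|w_j^k|}\to0,\qquad\sum_j\lambda_j^k\frac{D(w_j^k)}{|w_j^k|}\to0\qquad(k\to\infty).
$$
Along a subsequence, $\lambda_j^k\to\lambda_j$, $w_j^k/|w_j^k|\to v_j$ and $|w_j^k|\to\delta_j$. Let $J=\{j:\lambda_j>0\}$, which is non-empty. Then $\sum_{j\in J}\lambda_j\pi v_j=0$, and $D(w_j^k)/|w_j^k|\to0$ for $j\in J$.

For each $j\in J$, we claim that some positive multiple $z_j$ of $v_j$ satisfies $D(z_j)=0$ and $z_j\notin G$. If $\delta_j>0$, take $z_j=\delta_jv_j$, whose distance to $G$ is $\delta_j$. If $\delta_j=0$, then for every $t>0$ the points $\lfloor t/|w_j^k|\rfloor w_j^k$ tend to $tv_j$. The value of $D$ at these points is at most $tD(w_j^k)/|w_j^k|$, so $D(tv_j)=0$. The ray $\{tv_j:t>0\}$ is not contained in $G$, since otherwise
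$$
|w_j^k|=\dist(w_j^k,G)\le\big|w_j^k-|w_j^k|v_j\big|=o(|w_j^k|).
$$
This proves the claim.

\emph{Step 2: their opposites also have zero cost.}
There are $\alpha_j>0$ with $\pi\big(\sum_{j\in J}\alpha_jz_j\big)=0$. Hence $\sum_{j\in J}\alpha_jz_j=\sum_i\beta_ig_i$ for finitely many $g_i\in G$ and $\beta_i\in\R$. By Dirichlet's theorem, there is a sequence of integers $m\to\infty$ along which all the $\di{m\alpha_j}$ and $\di{m\beta_i}$ tend to $0$. Let $n_j$ be the integer nearest to $m\alpha_j$, so that $n_j\ge1$ for large $m$, and let $u_m=\sum_{j\in J}n_jz_j$. Then $\dist(u_m,G)\to0$, so $D(-u_m)\to0$.

For $j\in J$, the point $u_m-z_j$ is a sum of zeros of $D$. Therefore
$$
D(-z_j)\le D(u_m-z_j)+D(-u_m)=D(-u_m)\to0 .
$$
Thus $z_j\in G$, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
The ball condition clearly implies non-singularity. If $f$ is lattice, then $c_m(x)\ge\kappa\di{\xi\cdot x+ma}$, so $\{c_m<\kappa/2\}$ contains no ball of radius $1/|\xi|$. The ball condition thus implies both properties.

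Conversely, let $f$ be non-singular and non-lattice. By Steinhaus' theorem, for every $\epsilon>0$ some set $\{c_m<\epsilon\}$ contains a ball. Consequently, the even subadditive function
$$
D(w)=\inf\{c_m(z)+c_m(z+w):m\ge1,\ z\in\R^d\}
$$
tends to $D(0)=0$ at the origin, and so is finite and continuous. Apply Lemma~\ref{lem:dual} with $Q=X-X$ and average the inequalities at $w$ and $-w$. This gives
$$
c(x)+c(x')\ge D(x-x')\ge\kappa\dist(x-x',G),\qquad x,x'\in X .
$$
Let $x'$ run through a sequence with $c(x')\to0$ that converges to some point $k$. Then $c(x)\ge\kappa\dist(x-k,G)$ on $X$. If $G\ne\R^d$, then \eqref{eq:character} gives $\xi\ne0$ and $\kappa'\in(0,1]$ with $c(x)\ge\kappa'\di{\xi\cdot(x-k)}$ on $X$. This also holds outside $X$, where $c>1$, so $f$ would be lattice. Hence $G=\R^d$, that is, $D\equiv0$.

Now fix $\epsilon,R>0$. Choose $m$ and a ball $B(z,r)$ on which $c_m<\epsilon/2$. Cover $B(0,R)$ by balls $B(w_i,r)$, $1\le i\le N$, and choose $m_i$ and $z_i$ with $c_{m_i}(z_i)+c_{m_i}(z_i+w_i)<\epsilon/(2N)$. For $w\in B(w_i,r)$, we have
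$$
z+\sum_lz_l+w=(z+w-w_i)+(z_i+w_i)+\sum_{l\ne i}z_l .
$$
It follows that $c_{m+m_1+\dots+m_N}<\epsilon$ on $B(z+\sum_lz_l,R)$.
\end{proof}

\section{Additional results and proofs for Section~\ref{sec:limits}}

\subsection{Convex functions}
\label{app:convex}

Functions $F_n$ \emph{epi-converge} to $F$ if, for every $t$, we have $\liminf F_n(t_n)\ge F(t)$ for all sequences $t_n\to t$, and $F_n(t_n)\to F(t)$ for at least one of them. We use the following facts about proper closed convex functions $F_n$ on $\R^d$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} If $F_n\ge0$, then a subsequence epi-converges to a closed convex function, possibly identically $+\infty$ \cite[Theorems 7.6 and 7.17]{RW98}.
\item\label{E2} Let $F$ be proper, closed and convex, and let $\dom F$ have non-empty interior. Epi-convergence to $F$ is equivalent to point-wise convergence on a dense subset of $\R^d$. It implies that $F_n(t_n)\to F(t)$ whenever $t_n\to t\notin\partial\dom F$ \cite[Theorem 7.17]{RW98}.
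\item\label{E3} If $F$ is proper, closed and convex, then $F_n$ epi-converges to $F$ if and only if $F_n^*$ epi-converges to $F^*$ (Wijsman's theorem, \cite[Theorem 11.34]{RW98}).
\item\label{E4} If the epi-limit $F$ has minimum $0$ and bounded level sets, then $\{F_n\le v\}\to\{F\le v\}$ for every $v>0$.
\end{enumerate}
For \ref{E4}, convergence in the sense of Kuratowski follows from the definition, because $\{F<v\}$ is dense in $\{F\le v\}$. Convex sets converging to a non-empty bounded set are eventually uniformly bounded, which gives Hausdorff convergence.

We also recall that the boundary of a convex set is null. A proper closed convex function whose domain has non-empty interior is determined by its values a.e.

From now on, $\psi_n(t)=c_n(A_nt+b_n)$, so that $f_{\uvt_n}=e^{-\psi_n}$.

\begin{lem}
\label{lem:compare}
Let $f$ be tight, Borel, non-singular and non-lattice, and let $A_n$ be expanding.
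\begin{enumerate}[label=(\roman*),nosep]
\item For each $M>0$ there are $\delta_n\to0$ such that $\{\psi_n<M\}\subseteq\{\varphi_n<M\}+B(0,\delta_n)$.
\item If $\varphi_n$ epi-converges to $\psi$ along a subsequence, then along that subsequence $\psi_n(t_n)\to\psi(t)$ whenever $t_n\to t\notin\partial\dom\psi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $\psi_n(t)<M$, write $A_nt+b_n=\sum_ix_i$ with $\sum_ic(x_i)<M$. Fewer than $M$ of the $x_i$ lie outside $X$, and they belong to the bounded set $\{c\le M\}$. Replace them by a fixed point of $X$. The total cost does not increase, and the sum moves by at most a constant $R_M$. The new sum is $A_nt'+b_n$ with $|t'-t|\le R_M\|A_n^{-1}\|$, and Jensen's inequality gives $\varphi_n(t')<M$.

(ii) By (i), $\liminf\psi_n(t_n)\ge\psi(t)$. It remains to prove the upper bound when $t$ is interior to $\dom\psi$.

We first use a rounding argument of Shapley--Folkman type. Choose $\rho$ with $X\subseteq B(0,\rho)$ and set $R=2(d+1)\rho+1$. For all $k\ge1$, $y\in\dom\varphi$ and $\epsilon>0$, there is $x'$ such that
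\begin{equation}
\label{eq:round}
|x'-ky|\le R,\qquad c_k(x')\le k\varphi(y)+\epsilon .
\end{equation}
Indeed, the epigraph of $\varphi$ is the closed convex hull of the epigraph of $c$ restricted to $X$. So there are $d+2$ points $x_j\in X$ and convex weights $\lambda_j$ with
$$
\Big|\sum_j\lambda_jx_j-y\Big|\le\frac1k,\qquad\sum_j\lambda_jc(x_j)\le\varphi(y)+\frac{\epsilon}{2k}.
$$
Take $\lfloor k\lambda_j\rfloor$ copies of each $x_j$. Fill the remaining places, of which there are at most $d+1$, with a point of $X$ of cost at most $\epsilon/(2d+2)$. The sum $x'$ of these $k$ points satisfies \eqref{eq:round}.

Next, we remove the rounding error. By Proposition~\ref{prop:spread}, there are $m$ and $z$ with $c_m<\epsilon$ on $B(z,R)$. Put $x_n=A_nt_n+b_n$ and $y_n=(x_n-z)/(n-m)$. By \ref{E2}, $\varphi_n(t_n)$ is finite for large $n$, so $x_n/n$ lies in the bounded set $\dom\varphi$. Hence $y_n$ is bounded, and so is $ny_n-x_n=my_n-z$. Therefore $ny_n=A_nt_n'+b_n$ with $t_n'\to t$, and $n\varphi(y_n)=\varphi_n(t_n')\to\psi(t)$ by \ref{E2}.

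Apply \eqref{eq:round} with $k=n-m$ and $y=y_n$. Then $x_n-x'\in B(z,R)$, so
$$
\psi_n(t_n)\le c_{n-m}(x')+c_m(x_n-x')\le n\varphi(y_n)+2\epsilon .
$$
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
\emph{Condition \eqref{eq:obstruction} prevents convergence to $1$.}
If $x_1+\dots+x_n=ny$ and the total cost is at most $1$, then all the $x_i$ lie in $X$. Summing \eqref{eq:obstruction} shows that $c_n(ny)\ge\min\{1,\kappa\di{na}\}$. This does not tend to $0$, because $0<\di a\le\di{na}+\di{(n+1)a}$.

\emph{Points outside the convex hull.}
The set $\argmax f$ is non-empty and compact. If $y$ is outside its convex hull, there are $\eta$ and $\delta>0$ such that $l(x)=\eta\cdot(x-y)+\delta$ is negative on $\argmax f$. For $M\ge1$, the cost is bounded away from $0$ on the compact set $\{c\le M,\ l\ge0\}$. Hence $c\ge sl$ on $\{c\le M\}$ for some $s>0$. It follows that $c_n(ny)\ge\min\{M,ns\delta\}$, so $f_{\uvs_n}(y)\to0$. Moreover, \eqref{eq:obstruction} holds with $s\eta$ in place of $\eta$ and with $\xi=0$, $a=1/2$, $\kappa=2s\delta$.

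\emph{Points of the convex hull.}
Let $y=\sum_j\lambda_jk_j$ with all $\lambda_j>0$. Let $\mathcal K_n$ be the set of sums of $n$ of the points $k_0,\dots,k_r$, repetitions allowed, and define
$$
D(w)=\inf\{c_n(z+w):n\ge1,\ z\in\mathcal K_n\}.
$$
This function is subadditive and $D(w)\le c(k_0+w)$, so it is finite and continuous. The group $G$ of Lemma~\ref{lem:dual} contains every $k_i-k_j$.

Choose $z_n=\sum_jn_jk_j\in\mathcal K_n$ with $n_j=n\lambda_j+O(1)$. The sequence $e_n=ny-z_n$ is bounded, and $e_n-n(y-k_0)\in G$. By definition,
$$
c_n(ny)\ge D(e_n)=D(n(y-k_0)).
$$
For the reverse bound, consider a subsequence along which $e_n\to e$. Given $\epsilon>0$, choose $m$ and $z\in\mathcal K_m$ with $c_m(z+e)\le D(e)+\epsilon$. Since every $n_j$ tends to infinity, $z_n-z-k_0\in\mathcal K_{n-m-1}$ for large $n$. Hence
$$
c_n(ny)\le c_m(z+e)+c(k_0+e_n-e)\le D(e_n)+\epsilon+o(1).
$$
Thus $c_n(ny)-D(n(y-k_0))\to0$, which completes the proof of (i).

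If $y-k_0\in G$, this formula gives $f_{\uvs_n}(y)\to1$. Otherwise, choose $\xi$ with $\xi\cdot G\subseteq\Z$ and $a=\xi\cdot(y-k_0)\notin\Z$. By Lemma~\ref{lem:dual} and \eqref{eq:character}, there are $\eta\in G^\perp$ and $\kappa>0$ such that
$$
c(x)\ge D(x-k_0)\ge\eta\cdot(x-k_0)+\kappa\di{\xi\cdot(x-k_0)},\qquad x\in X .
$$
Since $y-k_0$ lies in the linear span of $G$, we have $\eta\cdot(y-k_0)=0$. The last display is therefore \eqref{eq:obstruction}. This proves (ii).

\emph{The differentiable case.}
An extreme point of the convex hull is a mode, and $f_{\uvs_n}=1$ there. Any other point $y$ of the hull is a combination, with positive weights $\lambda_j$, of at least two distinct extreme points $k_j$. Suppose that \eqref{eq:obstruction} holds. Averaging it over the $k_j$ with the weights $\lambda_j$ shows that $\xi\cdot(k_j-y)+a\in\Z$ for each $j$. In particular $\xi\ne0$. The numbers $\eta\cdot(k_j-y)$ are non-positive with average $0$, so they all vanish. Hence $c(k_j+h)+c(k_j-h)\ge2\kappa|\xi\cdot h|$ for small $h$, and $f$ is differentiable at none of the $k_j$. This proves (iii).
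\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity of (i).}
Suppose that $f_{\uvt_n}\to g$ a.e., and let $\epsilon>0$. Since $\{g>e^{-\epsilon}\}$ has positive measure, so does $S=\{t:\psi_n(t)<\epsilon\text{ for all }n\ge N\}$ for some $N$. The set $S+S$ contains a ball, of radius $r$ say. For $n\ge N$, we have $c_{2n}<2\epsilon$ on $2b_n+A_n(S+S)$. This set contains a ball of radius $r/\|A_n^{-1}\|$, which tends to infinity. Proposition~\ref{prop:spread} gives (i).

\emph{Equivalence under (i).}
Assume (i), and assume that one of the sequences $\psi_n$, $\varphi_n$ converges a.e.\ to $-\log g$. By \ref{E1}, every subsequence has a further subsequence along which $\varphi_n$ epi-converges to a closed convex function $\psi$. Along it, both $\psi_n$ and $\varphi_n$ converge to $\psi$ outside the null set $\partial\dom\psi$. For $\psi_n$ this is Lemma~\ref{lem:compare}. For $\varphi_n$, it follows from \ref{E2} in the interior of $\dom\psi$ and from the definition of epi-convergence outside $\dom\psi$.

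Hence $\psi=-\log g$ a.e. The convex set $\dom\psi$ then has positive measure, and so has non-empty interior. It follows that $\psi$ does not depend on the subsequence. The whole sequence $\varphi_n$ therefore epi-converges to $\psi$, and both $\psi_n$ and $\varphi_n$ converge a.e.\ to $-\log g$.

\emph{Uniformity.}
The function $e^{-\psi}$ is continuous outside $\partial\dom\psi$, so Lemma~\ref{lem:compare}(ii) gives uniform convergence on compact sets that avoid this boundary. Suppose that $e^{-\psi}$ is positive and tight, and fix $M$. The boundary is then empty. By Lemma~\ref{lem:compare}(i) and \ref{E4}, the sets $\{\psi_n<M\}$ and $\{\psi<M\}$ lie in a fixed ball for large $n$. Outside this ball, $|e^{-\psi_n}-e^{-\psi}|\le e^{-M}$. As $M$ is arbitrary, the convergence is uniform on $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Necessity.}
By the previous proof, $\varphi_n$ epi-converges to $\psi$. Fix $s>0$ and let $n'=\lceil sn\rceil$. By \eqref{eq:tn}, $\varphi_{n'}=(n'/n)\,\varphi_n\circ U_n$ for an invertible affine map $U_n$. This map sends $\{\varphi_{n'}\le1\}$ onto $\{\varphi_n\le n/n'\}$. The level sets $\{\psi\le v\}$, $v>0$, are convex bodies. So by \ref{E4}, each of the two sets eventually contains a fixed ball and lies in another. Hence $U_n$ and $U_n^{-1}$ are bounded, and a subsequence of $U_n$ converges to an invertible affine map $U$. By \ref{E2}, $\psi=s\,\psi\circ U$ a.e., and therefore everywhere.

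Consider the group $\Gamma$ of pairs $(U,s)$, with $U$ affine and invertible and $s>0$, such that $\psi\circ U=s\psi$. It is closed, because this identity passes to the limit a.e.\ and hence everywhere. It is therefore a Lie group with at most countably many components. We have just shown that the homomorphism $(U,s)\mapsto s$ is onto $(0,\infty)$, so its differential is non-zero. Thus $\Gamma$ contains a one-parameter subgroup of the form $(U_s,s)_{s>0}$. Each $U_s$ maps the compact convex set $\{\psi=0\}$ onto itself, and so fixes its centroid $t_0$, taken relative to its affine hull. Hence $U_s(t_0+t)=t_0+s^Et$ for some $E$, which is \eqref{eq:stable}.

If $A_n=a_nI$, then the linear part of each $U_n$ is a positive multiple of $I$. Running the same argument in the group of such affine maps gives $E=\gamma I$.

\emph{Consequences of \eqref{eq:stable}.}
Translate so that $t_0=0$, and put $L_v=\{\psi\le v\}=v^EL_1$. By convexity, $L_1\subseteq L_v\subseteq vL_1$ for $v\ge1$. Hence $\|v^E\|=O(v)$ as $v\to\infty$, and the eigenvalues of $E$ have real parts in $[0,1]$. If $E=\gamma I$, then $e^{-\psi}=\bm1_{L_1}$ when $\gamma=0$, and $\psi=\|\cdot\|_{L_1}^{1/\gamma}$ when $0<\gamma\le1$. Conversely, the functions listed in the theorem satisfy \eqref{eq:stable} with $E=0$ or $E=I/p$.

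\emph{Sufficiency.}
The natural choice $A_n=n^{I-E}$ is not expanding if $E$ has an eigenvalue of real part $1$, so we introduce a logarithmic correction. Let $P$ be the spectral projection of $E$ onto these eigenvalues, with $P=0$ if there are none. Then
\begin{equation}
\label{eq:P}
\|Pv^E\|=O(v^{1/2})\quad(v\to0),\qquad\|(I-P)v^E\|=o(v)\quad(v\to\infty).
\end{equation}
Let $T_r=I-P+rP$. These matrices commute with $E$ and satisfy $T_rT_{r'}=T_{rr'}$. Let $\varphi$ be the closed convex envelope of
$$
x\mapsto\inf\{u\in(0,1]:x\in T_{1-\log u}L_u\}.
$$
By \eqref{eq:P}, $\varphi$ has bounded domain. Also $\varphi(0)=0$ and $0\le\varphi\le1$ on the domain. So $f=e^{-\varphi}$ is a tight Borel possibility function whose envelope \eqref{eq:phi} is $\varphi$, and $\psi_n=\varphi_n$ by convexity.

Take $b_n=0$ and $A_n=nT_{1+\log n}\,n^{-E}$, which is scalar when $E$ is. Then
$$
A_n^{-1}=\frac{(I-P)n^E}{n}+\frac{Pn^E}{n(1+\log n)}\to0 .
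$$
Substituting $v=nu$ in \eqref{eq:conj} gives
$$
\varphi_n^*(\eta)=\sup_{0<v\le n}\big\{h_{L_v}(T_{r_n(v)}^{\mathsf T}\eta)-v\big\},\qquad r_n(v)=1-\frac{\log v}{1+\log n},
$$
whereas $\psi^*(\eta)=\sup_{v>0}\{h_{L_v}(\eta)-v\}$. The function $\psi^*$ is non-negative and is finite near $0$. Fixing $v$ shows that $\liminf\varphi_n^*\ge\psi^*$ point-wise.

Now let $\eta$ be interior to $\dom\psi^*$, and choose $\lambda>1$ with $\psi^*(\lambda\eta)<\infty$. For $1\le v\le n$, the vector $T_{r_n(v)}^{\mathsf T}\eta$ is a convex combination of $\eta$ and $(I-P)^{\mathsf T}\eta$. Hence
$$
h_{L_v}(T_{r_n(v)}^{\mathsf T}\eta)\le\max\Big\{\frac{v+\psi^*(\lambda\eta)}{\lambda},\ h_{L_v}\big((I-P)^{\mathsf T}\eta\big)\Big\}.
$$
By \eqref{eq:P}, the right-hand side is at most $v$ for all $v$ beyond some $v_0\ge1$ that does not depend on $n$. On $(0,v_0]$, the function $|\log v|\,\|Pv^E\|$ is bounded, so $h_{L_v}(T_{r_n(v)}^{\mathsf T}\eta)\le h_{L_v}(\eta)+O(1/\log n)$ uniformly in $v$. Thus $\limsup\varphi_n^*(\eta)\le\psi^*(\eta)$.

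We have shown that $\varphi_n^*\to\psi^*$ outside $\partial\dom\psi^*$. By \ref{E2} and \ref{E3}, $\psi_n=\varphi_n\to\psi$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Let $\psi=\|\cdot\|_K^p$. Its conjugate
$$
\psi^*(\eta)=\sup_{v>0}\{v^{1/p}h_K(\eta)-v\}
$$
is finite everywhere. By \eqref{eq:phi}, $\Lambda(\eta)=\sup_{0<u\le1}\{h_{C_u}(\eta)-u\}$. So when $b_n=0$ and $r_n=a_n/n$, we have
\begin{equation}
\label{eq:qn}
\varphi_n^*(\eta)=\sup_{0<v\le n}\{q_n(v)-v\},\qquad q_n(v)=h_{C_{v/n}}(\eta)/r_n .
\end{equation}

\emph{Sufficiency.}
Translate so that $\mu=0$, and take $r_n=r(1/n)$, so that $a_n\to\infty$. The nested compact sets $C_u$ shrink to $\{0\}$, so they all contain $0$. If $f$ were lattice, we would have $a\in\Z$, and then $\kappa|\xi\cdot x|\le u$ on $C_u$ for small $u$. Since $u/r(u)\to0$, this would give $K\subseteq\xi^\perp$, which is impossible. So $f$ is non-lattice.

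The functions $q_n$ are non-negative and non-decreasing, and they converge point-wise to $v^{1/p}h_K(\eta)$. They therefore converge uniformly on bounded intervals. Fix $\gamma\in(1/p,1)$. Potter's bound \cite[Theorem 1.5.6]{BGT87} gives $u_0>0$ such that $r(u')/r(u)\le2(u'/u)^\gamma$ for $0<u\le u'\le u_0$. Together with \eqref{eq:domain} and the boundedness of $C_1$, it shows that $q_n(v)=O(v^\gamma)$ uniformly for $1\le v\le n$ and large $n$. Hence \eqref{eq:qn} gives $\varphi_n^*\to\psi^*$ point-wise. The conclusion follows from \ref{E2}, \ref{E3} and Theorem~\ref{thm:main}.

\emph{Necessity.}
By Theorem~\ref{thm:main} and its proof, $f$ is non-singular and $\varphi_n$ epi-converges to $\psi$. Let $\mu$ be a limit point of a sequence along which $c\to0$. Then $\mu\in C_u$ for all $u>0$, and $\varphi(\mu)=0$. The point $(n\mu-b_n)/a_n$ is a zero of $\varphi_n$, so \ref{E4} gives
\begin{equation}
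\label{eq:centre}
(n\mu-b_n)/a_n\to0 .
\end{equation}
We may thus replace $b_n$ by $n\mu$ without changing the epi-limit, and then translate so that $\mu=0$.

We claim that $q_n(v)\to v^{1/p}h_K(\eta)$ for all $v>0$ and all $\eta$. For $n\ge v$, we have $C_{v/n}\subseteq r_n\{\varphi_n\le v\}$. So \ref{E4} gives
\begin{equation}
\label{eq:upper}
\limsup q_n(v)\le v^{1/p}h_K(\eta).
\end{equation}
Since $q_n\ge0$, this proves the claim when $h_K(\eta)=0$.

Otherwise, fix $w\in(0,v)$. Multiply $\eta$ by a positive constant so that $w$ is the unique maximiser of $s\mapsto s^{1/p}h_K(\eta)-s$ on $[0,\infty)$. By \ref{E2} and \ref{E3}, $\varphi_n^*\to\psi^*$ point-wise, so there are $v_n\in(0,n]$ with $q_n(v_n)-v_n\to\psi^*(\eta)$. The $v_n$ are bounded, because
$$
v_n+2\big(q_n(v_n)-v_n\big)\le\varphi_n^*(2\eta).
$$
By \eqref{eq:upper} and monotonicity, any limit point $s$ of $v_n$ satisfies $s^{1/p}h_K(\eta)-s\ge\psi^*(\eta)$. Hence $v_n\to w$ and $q_n(v_n)\to w^{1/p}h_K(\eta)$. It follows that $\liminf q_n(v)\ge w^{1/p}h_K(\eta)$. This inequality is homogeneous in $\eta$, so it holds for the original vector. Letting $w\uparrow v$ proves the claim.

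Convergence of support functions gives $C_{v/n}/r_n\to v^{1/p}K$ for every $v>0$. Define
\begin{equation}
\label{eq:r}
r(u)=r_{\lfloor1/u\rfloor},\qquad 0<u\le1 .
\end{equation}
Since $u\lfloor1/u\rfloor\to1$ and $C_u$ is monotone in $u$, we get $C_{su}/r(u)\to s^{1/p}K$ for every $s>0$. The case $s=1$ is \eqref{eq:domain}. Comparing diameters gives $r(su)/r(u)\to s^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
Let $K=\{t:t\cdot\Sigma^{-1}t\le2\}$ and $\psi=\|\cdot\|_K^2$, so that $\Nbar(0,\Sigma)=e^{-\psi}$. Condition (c) implies (b) by Theorem~\ref{thm:domain}, with $r(u)=\sqrt u$, and by the last assertion of Theorem~\ref{thm:main}. Clearly (b) implies (a).

Assume (a), and translate so that $\mu=0$. We first show that $f$ is tight. If not, there are $M$ and points $x_k$ with $c(x_k)\le M$ and $|x_k|\to\infty$. By (a), there is a set $S\subseteq B(0,1)$ of positive measure on which $\psi_n<1$ for all $n$ beyond some $N$. Choose $R>2$ such that $\psi\ge M+2$ on the shell $\{R-2\le|t|\le R+2\}$. Put
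$$
n_k=\lceil|x_k|^2/R^2\rceil,\qquad S_k=\frac{\sqrt{n_k}\,S+x_k}{\sqrt{n_k+1}} .
$$
For large $k$, the set $S_k$ lies in the shell and has at least half the measure of $S$, and $\psi_{n_k+1}<M+1$ on $S_k$. This contradicts the convergence in measure of $e^{-\psi_n}$ to $e^{-\psi}$ on the shell.

So $f$ is tight, and the necessity part of the previous proof applies with $a_n=\sqrt n$ and $b_n=0$. By \eqref{eq:centre}, the centre in \eqref{eq:domain} is $0$. By \eqref{eq:r}, $r(u)\sim\sqrt u$. This gives (c).
\end{proof}

\section{Proof for Section~\ref{sec:stat}}

\begin{proof}[Proof of Theorem~\ref{thm:BvM}]
The scores of the observations are independently and identically described. By \ref{A4} and Theorem~\ref{thm:CLT}, the possibility function of $\mathcal I\Delta_n$ converges uniformly to $\Nbar(0,V)$. This proves the first assertion of (ii). It also shows that, for fixed $M$, $\Delta_n$ is bounded on $\mathcal D_{n,M}$, uniformly for large $n$. The rest of the proof is the usual local quadratic expansion, with all estimates uniform on $\mathcal D_{n,M}$.

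For $h$ such that $\theta_0+h/\sqrt n\in\Theta$, put
$$
Z_n(h)=\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0),\qquad Q_n(h)=h\cdot\mathcal I\Delta_n-\tfrac12h\cdot\mathcal Ih .
$$
Given $\epsilon>0$, \ref{A3} provides $\delta>0$ such that $\|\partial_\theta^2\ell(\theta;y)+\mathcal I\|\le\epsilon$ whenever $|\theta-\theta_0|\le\delta$ and $f_{\uvy}(y)\ge e^{-\delta}$. We take $\delta$ smaller than the radius of the ball in \ref{A3}. At most $M/\delta$ observations have $f_{\uvy}(y_i)<e^{-\delta}$, and their Hessians are uniformly bounded. For large $n$, Taylor's formula therefore gives
\begin{equation}
\label{eq:LAN}
|Z_n(h)-Q_n(h)|\le\epsilon|h|^2,\qquad|h|\le\delta\sqrt n .
\end{equation}
In particular, $Z_n-Q_n\to0$ uniformly on bounded sets.

Now take $\epsilon$ equal to a quarter of the smallest eigenvalue of $\mathcal I$. Then \eqref{eq:LAN} and \ref{A1} show that $\limsup_n\sup_{|h|\ge R}e^{Z_n(h)}$ tends to $0$ as $R\to\infty$. The same holds for $Q_n$. Using \ref{A2} and $f_{\uvtheta}\le1$, we obtain
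$$
\sup_h\Big|e^{Z_n(h)}\frac{f_{\uvtheta}(\theta_0+h/\sqrt n)}{f_{\uvtheta}(\theta_0)}-e^{Q_n(h)}\Big|\to0 .
$$
Both functions equal $1$ at $h=0$, and the second attains its bounded supremum at $h=\Delta_n$. Dividing each function by its supremum gives (i). Evaluating (i) at $\uvtheta_n^*$, where the posterior equals $1$, completes the proof of (ii).

Evaluating (i) at $\theta_0$ shows that $-2\log f_{\uvtheta}(\theta_0\given\uvy_{1:n})-\Delta_n\cdot\mathcal I\Delta_n\to0$ in credibility. For every $x'>0$, uniform convergence gives
$$
\bar{\mathbb P}(\Delta_n\cdot\mathcal I\Delta_n\ge x')\to\sup\big\{e^{-t\cdot V^{-1}t/2}:t\cdot\mathcal I^{-1}t\ge x'\big\}=e^{-x'/\beta}.
$$
By subadditivity of $\bar{\mathbb P}$, all limit points of the sequence in (iii) lie between $e^{-(x+\delta)/\beta}$ and $e^{-(x-\delta)/\beta}$, for every $\delta\in(0,x)$. Letting $\delta\to0$ proves (iii).
\end{proof}

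\end{document}
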